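# What Distribution Adaptivity Is Worth in LLM Watermarking under Token Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal LLM watermark of He, Liu, Wang, Mao and Bu uses an auxiliary sequence adapted to the generating distribution. Their algorithm, DAWA, imitates this sequence with a shared key and a surrogate model. We determine how close such systems can come to the adaptive optimum when an attacker replaces tokens.

Let $R\ge1$ be the sum of the removal and spoofing budgets of an attacker who knows the key. Suppose that the model's sequence probabilities are at most $\Lambda$ times the surrogate's, and that the generator may send the detector one of $M$ messages. The goal is to come within a fixed $\delta$ of the Type-II error that the distortion-free adaptive optimum attains at false positive rate (FPR) $\alpha$. Up to factors polynomial in $R+\ln(1/\alpha)$, an FPR of
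$$\max\Big\{\alpha,\ \min\big\{\alpha\Lambda/M,\ (\alpha/M)^{1/(R+1)}\big\}\Big\}$$
is always sufficient. It is necessary in the worst case once the text length $T$ and vocabulary $\mathcal V$ satisfy $\lfloor T/(R+1)\rfloor(|\mathcal V|-1)\ge(R+1)/\alpha$. Thus a detector that knows nothing about the model loses a constant factor on unedited text, but an $(R+1)$-th root under replacement. Our constructions are distortion-free and work at the sequence level. We do not claim that they are computationally efficient.

## 1 Introduction

A watermark for a Large Language Model (LLM) is useful as evidence only if human text is almost never flagged. The detector must achieve this without the prompt, and often on text that has been edited. The best known optimality results, however, assume that the detector's auxiliary information is tailored to the distribution that produced the text.

He et al. [1] optimize the watermarking scheme and the detector together, and conclude that the auxiliary sequence should adapt to the LLM. Since the detector cannot recover that sequence exactly, their algorithm DAWA approximates it with a surrogate language model. They test DAWA against token replacement. Their optimality theory for attacks covers edits that stay within an equivalence class of texts.

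Within that theory, adaptivity has limited value. Huang et al. [2] show that a model-agnostic watermark adds at most about $1/e$ to the optimal Type-II error on unedited text. A standard Gumbel-Max argument reduces this excess to $\delta$ at the cost of a factor $\ln(1/\delta)$ in FPR, and it also handles equivalence-class attacks (Section 6). Token replacement is different because Hamming balls overlap. Here the adaptive optimum is known [2], but to our knowledge the loss from having only a surrogate, or only part of the auxiliary sequence, has not been determined. Appendix A discusses further related work.

We determine this loss in the worst case over models. The contributions are as follows.

- In Section 2, we formulate watermarking with a shared key, a surrogate and a limited message. The formulation contains DAWA and the adaptive optimum.
- In Section 3, we give the **trade-off among FPR, surrogate accuracy and message size**, with converse bounds for sufficiently large text spaces. We also treat models that could withstand $S\ge R$ replacements. For fixed $S$ and $\delta$, a detector with no surrogate and no message retains the fraction $1-R/(S+1)$ of the exponent $\ln(1/\alpha)$, and in the worst case no more.
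- In Section 4, we construct the **model-agnostic watermark** that attains this exponent for every model, length and vocabulary. The main step is a splitting lemma, proved by a fixed-point argument and an entropy count.
- In Section 5, we give the designs that use messages and surrogates.
- In Section 6, we extend the converse bounds to distorted schemes and, for small $\delta$, to a random attack that ignores the key.

## 2 Preliminaries and Problem Formulation

**Notations.** Texts are elements of $\mathcal X=\mathcal V^T$, with $\mathcal V$ finite. Let $\Delta(x,y)=\{t:x_t\ne y_t\}$, $d(x,y)=|\Delta(x,y)|$ and $\mathcal B_r(x)=\{y:d(x,y)\le r\}$. The total mass of a measure $w$ is $|w|$, and $(t)_+=\max\{t,0\}$. A *model* is a distribution $Q\in\mathcal P(\mathcal X)$, that is, an LLM together with a prompt.

**Hypothesis Testing under Token Replacement.** A watermarking scheme couples the text $X$ with an auxiliary variable $\zeta$. Except in Section 6, schemes are distortion-free: $X\sim Q$. A detector $\gamma$ *accepts* $z$ if $\gamma(z,\zeta)=1$.

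The attacker may replace $r_1$ tokens of a watermarked text or $r_0$ tokens of a human text. Put $R=r_0+r_1\ge1$. Given $\zeta$, call $x$ *protected* if all of $\mathcal B_{r_1}(x)$ is accepted. Call $y$ *flagged* if some text in $\mathcal B_{r_0}(y)$ is accepted. The errors are
$$\beta_0=\max_{y\in\mathcal X}\Pr(y\text{ is flagged}),\qquad \beta_1=\Pr(X\text{ is not protected}).$$
For $r_0=r_1$ these are the robust errors of [1], with Hamming balls in place of equivalence classes. For $r_0=0$ they are those of [2]. Following a shortest path from $x$ to $y$ shows that
$$x\text{ protected and }d(x,y)\le R\quad\Longrightarrow\quad y\text{ flagged}.\tag{1}$$

The adaptive optimum is given by the linear program of [2]. For an integer $S\ge1$, let
$$\beta^*_S(Q,\alpha)=1-\max\big\{|w|:\ 0\le w\le Q,\ \ w(\mathcal B_S(y))\le\alpha\ \text{ for all }y\big\}.\tag{2}$$

**Proposition 1 (Adaptive optimum; [2] for $r_0=0$).** *For a known model $Q$, the minimum of $\beta_1$ subject to $\beta_0\le\alpha$ is $\beta_R^*(Q,\alpha)$.*

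*Proof.* By (1), $w(x)=\Pr(X=x,\ x\text{ is protected})$ is feasible in (2). Conversely, given a feasible $w$, set $\zeta=X$ with probability $w(X)/Q(X)$ and accept $\mathcal B_{r_1}(\zeta)$. Otherwise let $\zeta$ be a redundant value that accepts nothing. ∎

**Systems with a Shared Key.** We now limit what the detector learns about $Q$.

**Definition 1.** An *$M$-message system* for a class $\mathcal Q$ of models has auxiliary variable $\zeta=(K,m)$, with $m\in[M]$. The detector and the law of the key $K$ are the same for all $Q\in\mathcal Q$. A sampler, which knows $Q$, generates $(X,m)$ from $K$.

The key may be arbitrarily long. A detector with no knowledge of the model corresponds to $\mathcal Q=\mathcal P(\mathcal X)$. A surrogate $\tilde Q$ of accuracy $\Lambda\in\mathbb N$ corresponds to
$$\mathcal Q(\tilde Q,\Lambda)=\{Q:\ Q(x)\le\Lambda\tilde Q(x)\text{ for all }x\}.$$

**Example 1.** DAWA with ideal key randomness has $M=1$, since its decision depends only on the text, the key and the surrogate. The scheme in Proposition 1 has $M=|\mathcal V|^T+1$.

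**Optimization Problem.** Fix $\alpha\in(0,1)$, $\delta\in(0,1/2]$ and $S\ge R$. Define
$$\tau_S^*(\mathcal Q,M)=\inf\ \sup_{Q\in\mathcal Q}\beta_0\quad\text{s.t.}\quad\beta_1\le\beta_S^*(Q,\alpha)+\delta\ \ \text{for all }Q\in\mathcal Q,\tag{Opt}$$
where the infimum is over $M$-message systems. When $S=R$, the system and the adaptive optimum face the same attack. When $S>R$, the system faces a weaker one.

Throughout,
$$s=S+1,\qquad L=S+\lceil\ln(1/\alpha)\rceil,\qquad\kappa=C(L/\delta)^{18},$$
where $C$ is a sufficiently large absolute constant. The converse bounds assume
$$\lfloor T/s\rfloor\,(|\mathcal V|-1)\ \ge\ s/\alpha.\tag{3}$$

## 3 Fundamental Trade-offs

**Robustness–FPR Trade-off.** We first consider a detector with no surrogate.

**Theorem 2 (No surrogate).** *Let $1\le R\le S$ and $\xi=1-R/(S+1)$. For all $T$, $\mathcal V$ and $M$,*
$$\tau_S^*(\mathcal P(\mathcal X),M)\le\frac{4\alpha}{\delta}+\kappa^{s-R}\Big(\frac\alpha M\Big)^{\xi}.$$
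*If (3) holds, then*
$$\tau_S^*(\mathcal P(\mathcal X),M)\ge\frac1{32s}\max\Big\{\alpha,\Big(\frac\alpha M\Big)^{\xi}\Big\}.$$

Take $M=1$, fix $\delta$, assume (3), and let $\alpha\to0$ with $S=o\big(\ln(1/\alpha)/\ln\ln(1/\alpha)\big)$. The two bounds give
$$\tau^*_S=\alpha^{(1-R/(S+1))(1+o(1))}.$$
Each replacement therefore costs the same share, $1/(S+1)$, of the exponent.

**Surrogate–Message Trade-off.** For $S=R$ we can also account for the surrogate.

**Theorem 3 (Surrogate and messages).** *Let $S=R\ge1$ and*
$$\Phi=\max\Big\{\alpha,\ \min\big\{\alpha\Lambda/M,\ (\alpha/M)^{1/(R+1)}\big\}\Big\}.$$
*For all $T$, $\mathcal V$ and $\tilde Q$,*
$$\tau_R^*(\mathcal Q(\tilde Q,\Lambda),M)\le2\kappa\,\Phi.$$
*If (3) holds, there are models $Q_1,\dots,Q_\Lambda$ with $\beta_R^*(Q_j,\alpha)=0$ such that, for $\tilde Q=\frac1\Lambda\sum_jQ_j$,*
$$\tau_R^*(\mathcal Q(\tilde Q,\Lambda),M)\ \ge\ \tau^*_R(\{Q_1,\dots,Q_\Lambda\},M)\ \ge\ \frac{\Phi}{192L^3}.$$

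The converse bounds are proved in Appendix B. The upper bounds are proved in Appendices C–E.

**Discussions on the Trade-offs.** These remarks concern the worst case under (3), with $R$ and $\delta$ fixed and logarithmic factors ignored.

**First**, without messages, each nat of sequence-level surrogate error $\ln\Lambda$ costs one nat of the exponent. Once $\ln\Lambda\ge\frac{R}{R+1}\ln(1/\alpha)$, the surrogate gives no benefit. In the converse, $\tilde Q$ is the exact average over $\Lambda$ equally likely prompts. The loss therefore occurs even if the detector holds the true LLM and lacks only the prompt.

**Second**, recovering FPR $\alpha$ takes about $\min\{\log_2\Lambda,\ R\log_2(1/\alpha)\}$ transmitted bits. This quantifies the problem of transmitting the auxiliary sequence raised in [1].

**Third**, the obstruction appears at ordinary parameter sizes. Let $T=200$, $|\mathcal V|=32000$ and $r_0=r_1=1$. Appendix B gives a family of models on which the adaptive optimum has $\beta_1=0$ at FPR $10^{-5}$. By (7), every system with $M=1$ and the same FPR has $\beta_1>0.999$ on some member of the family.

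## 4 Model-Agnostic Watermarking Design

Put
$$a=\alpha/\delta,\qquad\eta=\delta/4,\qquad b=\lceil450L^4/\eta\rceil.$$
We assume $a<1$, since otherwise the upper bounds are met by accepting everything. Call a distribution $P$ *diffuse* if $P(\mathcal B_S(y))\le a$ for all $y$. Appendix E reduces general models to diffuse ones.

The key will mark a sparse random collection of text fragments. The sampler looks for a text with $s$ disjoint marked fragments, of which $R$ replacements can destroy at most $R$. To reach the optimal exponent, fragments can be marked with probability only about $a^{1/s}$. We must show that this suffices for every diffuse $P$, however its randomness is arranged.

**Removing the Dependence on Length.** Let $\pi:[T]\to[b]$ be a uniformly random map from positions to *buckets*. The content of bucket $j$ in $x$ is the restriction of $x$ to $\pi^{-1}(j)$. Let $d_\pi(x,y)=|\pi(\Delta(x,y))|$ be the number of buckets in which $x$ and $y$ differ.

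Bucketing can shrink the distance of a given pair with probability at least about $1/b$, which is far larger than $a$ for small $\alpha$. Nevertheless, it preserves diffuseness once a small mass is discarded.

**Lemma 4 (Bucketing).** *Let $P$ be diffuse, and let $X\sim P$ be independent of $\pi$. There is a set of "good" pairs $(x,\pi)$ such that $(X,\pi)$ is good with probability at least $1-\eta$ and, for every $y$,*
$$\Pr\big((X,\pi)\text{ is good},\ d_\pi(X,y)\le S\big)\le4a.$$

**Splitting a Text.** Fix $\pi$. For $G\subseteq[b]$, let $x_G$ be the contents of the buckets in $G$. Write $P(x_G)$ for their marginal probability, with $P(x_\emptyset)=1$.

For $\theta\in(0,1)$, call $x$ *splittable* if there are disjoint intervals $G_1,\dots,G_s$ of $[b]$ such that
$$P(x_{G_I})\le\theta^{|I|}\quad\text{for all nonempty }I\subseteq[s],\qquad\text{where }G_I=\bigcup_{i\in I}G_i.\tag{4}$$
These intervals are necessarily nonempty. A *cylinder* is a set of texts obtained by prescribing the contents of all but at most $S$ buckets.

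**Lemma 5 (Splitting).** *For every $P$, $\pi$ and $\theta\in(0,1)$, the unsplittable texts can be covered by at most $(5bs/\theta)^s$ cylinders.*

The power $s$ in this lemma produces the exponent in Theorem 2. Since the intervals may depend on both $x$ and $P$, the detector examines all of them.

**System I.** Set $\theta=10bs\,a^{1/s}/\eta$ and $p=s\theta/\eta^2$. If $p\ge1$, accept everything. Otherwise proceed as follows.

*Key.* Draw $\pi$. Independently mark each pair (nonempty interval of $[b]$, contents of that interval) with probability $p$.

*Watermark Generation.* For each splittable $x$, fix intervals satisfying (4) and let $\mathcal S(x)=\{(G_i,x_{G_i}):i\in[s]\}$. For other $x$, let $\mathcal S(x)=\emptyset$. Define
$$f_x=p^{-|\mathcal S(x)|}\,\mathbf 1\{\text{all of }\mathcal S(x)\text{ is marked}\},\qquad f=\sum_xP(x)f_x.$$
Output $x$ with probability $P(x)f_x/\max\{1,f\}$. With the remaining probability $(1-f)_+$, sample from the distribution proportional to
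$$P(x)\Big(1-\mathbb E\big[f_x/\max\{1,f\}\ \big|\ \pi\big]\Big).$$

*Watermark Detection.* Accept a text if it has $s-r_1$ disjoint intervals whose contents are marked.

**Proposition 6.** *For every diffuse $P$, System I has $X\sim P$, $\beta_1\le\delta$ and*
$$\beta_0\le\big(10b^3s^2\eta^{-3}a^{1/s}\big)^{s-R}.$$

Neither the key nor the sampler depends on $(r_0,r_1)$. One watermark thus serves all budgets $R\le S$.

## 5 Designs with Messages and Surrogates

**Labelled Gumbel-Max Sampling.** Both remaining systems use the following procedure. Fix a map $u:\mathcal X\to\mathcal U$ to a finite set, a measure $\lambda$ on $\mathcal U$, and a set $\mathcal G\subseteq\mathcal X$.

The key assigns to each $v\in\mathcal U$ a variable $E_v\sim\mathrm{Exp}(1)$ and a uniform label $\chi_v\in[M]$, all independent. A message $m$ designates the list
$$\mathcal L_m=\{v:E_v\le\lambda(v),\ \chi_v=m\}.$$
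Let $\mu$ be the image of $P$ under $u$. The sampler takes $U=\arg\min_vE_v/\mu(v)$ and draws $X\sim P(\cdot\mid u(X)=U)$. It sends $m=\chi_U$ if $X\in\mathcal G$, and a fresh uniform message otherwise.

**Lemma 7.** *This sampler has $X\sim P$, and for every $\mathcal W\subseteq\mathcal U$,*
$$\Pr(u(X)\notin\mathcal L_m)\le P(\mathcal G^c)+\sum_{x\in\mathcal G}P(x)e^{-\lambda(u(x))/\mu(u(x))},$$
$$\Pr(\mathcal L_m\cap\mathcal W\ne\emptyset)\le P\{x\in\mathcal G:u(x)\in\mathcal W\}+\lambda(\mathcal W)/M.$$

**System II (long messages).** Put $\rho=(a/M)^{1/s}$, and suppose that $M\ge b^R$ and $b\rho\le1$. Let $\sigma=\lfloor1/(b\rho)\rfloor$.

The key also contains $\pi$ and an independent uniform hash value in $[\sigma]$ for each pair (bucket, content). These define $u(x)\in\mathcal U=[\sigma]^b$. Take
$$\mathcal G=\{x:(x,\pi)\text{ is good}\},\qquad\lambda(v)=\lambda_0:=(4a+\sigma^{-s})/\eta\ \text{ for all }v.$$
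Accept $z$ if $u(z)$ is within Hamming distance $r_1$ of $\mathcal L_m$.

**System III (surrogate).** Let $S=R$, and let $\mathcal D$ be the set of diffuse $P$ with $P\le(\Lambda/\delta)\tilde Q$. The surrogate itself need not be diffuse, so the detector first builds a substitute.

Start from $\nu=0$. While some $P\in\mathcal D$ has $|(P-\nu)_+|>\eta$, replace $\nu$ by the pointwise maximum of $\nu$ and $P$. Then take $u(x)=x$, $\mathcal G=\mathcal X$ and $\lambda=\nu/\eta$. Accept $z$ if it is within distance $r_1$ of $\mathcal L_m$.

**Proposition 8.** *For every diffuse $P$, System II has $X\sim P$, $\beta_1\le\delta$ and*
$$\beta_0\le4a+(12bs\rho/\eta)^{s-R}.$$
*For every $P\in\mathcal D$, System III has $X\sim P$, $\beta_1\le\delta$ and*
$$\beta_0\le a+16\alpha\Lambda/(\delta^4M).$$

## 6 Extensions and Discussions

**Distortion and Weaker Attackers.** The converse bounds do not depend on exact distortion-freeness. For small $\delta$, they also hold against an attacker without the key.

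**Proposition 9.** *Assume (3). The lower bounds of Theorems 2 and 3 remain valid in each of the following settings, with the benchmark (2) unchanged.*

1. *The law of $X$ may be within total variation distance $\epsilon$ of $Q$, where $\epsilon+\delta\le1/2$.*
2. *We have $r_0=0$, $S=R$ and $\delta\le1/(2s)$. The error $\beta_1$ is replaced by the miss probability under the following attack: for a fixed "blank" token, keep one uniformly chosen non-blank token and blank up to $R$ others.*

**Comparison with Equivalence-Class Attacks.** Suppose instead that the attacker may move freely within the fibres of a map $u$. The identity map gives the case of no attack. The distortion-free adaptive optimum is $\sum_v(\mu(v)-\alpha)_+$, where $\mu$ is the image of $Q$ [1].

Use the sampler of Section 5 with $P=Q$, $M=1$, $\mathcal G=\mathcal X$ and $\lambda\equiv\alpha\ln(1/\delta)$. Accept $z$ if $u(z)\in\mathcal L_1$. The FPR is at most $\alpha\ln(1/\delta)$. By convexity,
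$$e^{-ct}\le(1-t)_++e^{-c}\qquad(c,t\ge0),\tag{5}$$
so Lemma 7 bounds the Type-II error by the optimum plus $\delta$. The polynomial losses of Section 3 therefore cannot arise in that attack model.

**Limitations.** The results are worst-case statements and do not contradict the experiments in [1]. Our samplers use the full sequence distribution, and distortion-freeness refers to one text averaged over the key. The factor $\kappa$ is large and has not been optimized. We leave open efficient token-level versions, and the value of a surrogate when $S>R$.

## A Other Related Literature

The closest results are those of [1, 2]. In [2], model-agnostic detection and robustness are solved as separate problems. For unedited text, [3] compares fixed and optimizable common randomness, and [4] finds the optimal evidence rate near an anchor distribution. Francati et al. [5] identify the critical rate of symbol corruption. Edit-robust constructions under entropy assumptions appear in [6, 7]. Our guarantee instead compares with the adaptive optimum of each individual model.

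Several ingredients come from elsewhere:

- Watermarking blocks separately, so that a surviving block is detected, appears in [8].
- Diffuseness is a lower bound on the fuzzy min-entropy of [9]. That work separates known from unknown sources for key derivation.
- Random bucketing is standard in Hamming-distance protocols [10].
- The first step of Lemma 5 is a variant of the Knaster–Kuratowski–Mazurkiewicz–Shapley theorem [11, 12], which we prove directly. Its second step is a pointwise form of Shearer's argument [13].
- Condition (4) is a spread condition [14], which we use through planting and a second moment, in the spirit of [15].
- Lemma 7 is a routine use of the Poisson matching method with random binning [16].

## B Proof of the Converse Bounds

**The hard models.** Let $k=\lceil s/\alpha\rceil\le2s/\alpha$. Fix a blank token and $s$ disjoint blocks of $\lfloor T/s\rfloor$ positions. By (3), each block contains $k$ distinct pairs (position, non-blank token). Call them *items*, and number them by $[k]$ within each block.

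For $v\in[k]^s$ and $I\subseteq[s]$, let $x(v_I)$ be the text that contains item $v_i$ of block $i$ for each $i\in I$ and is blank elsewhere. Write $x(v)$ when $I=[s]$. Then $d(x(v),x(v_I))=s-|I|$.

A *matching* $H\subseteq[k]^s$ is a set of $k$ tuples that uses each item exactly once. Let $Q_H$ be uniform on $\{x(v):v\in H\}$. We claim that $\beta_S^*(Q_H,\alpha)=0$.

Let $y$ have $j$ non-blank tokens, and let $g(v)$ count the items of $v$ present in $y$. Then
$$d(x(v),y)\ge\max\{s,j\}-g(v),\qquad\sum_{v\in H}g(v)\le j.$$
So the number of $v\in H$ with $d(x(v),y)\le s-1$ is at most $j/(\max\{s,j\}-s+1)\le s$. Hence $Q_H(\mathcal B_S(y))\le s/k\le\alpha$, which proves the claim.

**A basic inequality.** Consider a system that is feasible in (Opt), with $\beta_0\le\tau$, for a class containing some of these models. Define
$$C_\zeta=\{v:x(v)\text{ is protected}\},\qquad\phi(\zeta)=\binom{s}{R}^{-1}\sum_{|I|=s-R}\frac{|\mathrm{proj}_I\,C_\zeta|}{k^{s-R}}.$$
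We use only two facts about each $Q_H$ in the class:

- (a) With probability at least $1/2$, $X=x(v)$ for some $v\in H\cap C_\zeta$.
- (b) If $v\in C_\zeta$ and $|I|=s-R$, then $x(v_I)$ is flagged.

Fact (a) holds because $\beta_1\le\delta\le1/2$, and (b) follows from (1).

By (b), $\mathbb E\phi(\zeta)\le\tau$ and $\Pr(v\in C_\zeta)\le\tau$ for every $v$. With (a), this gives $1/2\le k\tau$, so
$$\tau\ge\alpha/(4s).$$
Markov's inequality and (a) also give, for every $t>0$,
$$\frac12\le\frac\tau t+\mathbb E_K\sum_{m=1}^M\mathbf 1\big\{\phi(K,m)\le t,\ \ H\cap C_{(K,m)}\ne\emptyset\big\}.\tag{6}$$
The law of $K$ does not depend on $H$, so we may average over $H$ inside this expectation.

**Lower bound in Theorem 2.** Shearer's inequality [13] states that if each coordinate belongs to exactly $j$ sets of a family $\mathcal I$, then $|C|^j\le\prod_{I\in\mathcal I}|\mathrm{proj}_IC|$. Apply it to all sets of size $s-R$, and then use the AM–GM inequality. This yields
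$$|C_\zeta|/k^s\le\phi(\zeta)^{1/\xi}.$$
A uniformly random matching contains a given tuple with probability $k^{1-s}$. It therefore meets a fixed $C_\zeta$ with probability at most $k\phi(\zeta)^{1/\xi}$.

Averaging (6) gives $1/2\le\tau/t+Mkt^{1/\xi}$. With $t=(4Mk)^{-\xi}$ we obtain
$$\tau\ge\frac t4\ge\frac{(\alpha/M)^\xi}{32s}.\qquad∎$$

For any system with $M=1$ and $\beta_0\le\tau$, feasible or not, the same estimate gives
$$\mathbb E_H[1-\beta_1]\le\mathbb E_K\min\{1,k\phi^{1/\xi}\}\le k^\xi\,\mathbb E_K\phi\le k^\xi\tau.\tag{7}$$
In the numerical example of Section 3, $k=3\cdot10^5$ and $\xi=1/3$, so $k^\xi<67$.

**Lower bound in Theorem 3.** Now $s-R=1$. Thus $\phi(\zeta)$ is the fraction of the $sk$ items that occur in some tuple of $C_\zeta$.

Draw independent uniform matchings $H_1,\dots,H_\Lambda$. For a set $A$ of $n\ge1$ items, let $N(A)$ count the matchings that have a tuple with all its items in $A$. This variable is binomial. By AM–GM, its mean is at most $\Lambda k(n/sk)^s$.

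A binomial variable $N$ satisfies $\mathbb Ee^N\le e^{2\mathbb EN}$. Hence the bound
$$N(A)\le2\Lambda k(n/sk)^s+n\ln(3sk)\tag{8}$$
fails with probability at most $(3sk)^{-n}$. There are at most $(sk)^n$ sets of size $n$, and $\sum_{n\ge1}3^{-n}<1$. We can therefore fix matchings that satisfy (8) for every $A$.

Let $Q_j=Q_{H_j}$, and note that $Q_j\le\Lambda\tilde Q$. Average (6) over $j$, and apply (8) to the items occurring in $C_{(K,m)}$:
$$\frac12\le\frac\tau t+2Mkt^s+\frac{Mskt\ln(3sk)}{\Lambda}.$$
Choose
$$t=\min\Big\{(16Mk)^{-1/s},\ \frac{\Lambda}{8Msk\ln(3sk)}\Big\}.$$
The last two terms are then at most $1/8$ each, so $\tau\ge t/4$. We have $(32s)^{1/s}\le8$, $sk\le2L^2/\alpha$ and $\ln(3sk)\le3L$. Thus
$$t\ge\min\Big\{\frac18\Big(\frac\alpha M\Big)^{1/s},\ \frac{\alpha\Lambda}{48ML^3}\Big\}.$$
Together with $\tau\ge\alpha/(4s)$, this gives $\tau\ge\Phi/(192L^3)$. ∎

**Proof of Proposition 9.** In the first setting, $X$ leaves the support of $Q_H$ with probability at most $\epsilon$. So (a) still holds, and (b) is unchanged.

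In the second setting, redefine $C_\zeta$ as the set of $v$ for which all $s$ texts $x(v_{\{i\}})$ are accepted. Then (b) is immediate. If $X=x(v)$ with $v\notin C_\zeta$, the attack succeeds with probability at least $1/s$. This event therefore has probability at most $s\delta\le1/2$, which is (a). ∎

## C Proof of Lemma 4

**Step 1: Collisions.** Let $q=S(S+1)/b$. Then $q\le1/e$ and $31L^2q\le1/2$.

Suppose $d(x,y)=S+j$ with $j\ge1$, and reveal $\pi$ on $\Delta(x,y)$ one position at a time. If $d_\pi(x,y)\le S$, then at least $j$ positions land in an occupied bucket while at most $S$ buckets are occupied. Each such step has conditional probability at most $S/b$. Hence
$$\Pr(d_\pi(x,y)\le S)\le\binom{S+j}{j}(S/b)^j\le q^j.\tag{9}$$

**Step 2: Good pairs.** Call $x$ *dense* if $P(\mathcal B_{2L}(x))>a$, and *sparse* otherwise. For every $x$, define the probability distribution
$$P_x(z)=P(z)e^{-d(x,z)/L}/Z_x.$$
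If $x$ is dense, then $Z_x\ge ae^{-2}$. Nonnegativity of $\mathrm{KL}(P_x\|P)$ then gives
$$\mathbb E_{z\sim P_x}d(x,z)\le L\ln(1/Z_x)\le L\big(2+\ln(1/a)\big)\le2L^2.$$
For dense $x$, put
$$J(x)=\{t:P_x(z_t\ne x_t)\ge1/15\},$$
so that $|J(x)|\le30L^2$. For sparse $x$, put $J(x)=\emptyset$.

Call $(x,\pi)$ *good* if $\pi$ is injective on $J(x)$. For each $x$, this fails with probability at most $(30L^2)^2/(2b)\le\eta$.

**Step 3: A common centre.** Fix $y$. Let $c_t$ be the token with $P_y(z_t=c_t)>1/2$ if there is one, and let $c_t=y_t$ otherwise. The text $c$ depends only on $y$ and $P$.

Let $x$ be dense with $d(x,y)\le L$. The triangle inequality gives $P_y\le e^2P_x$ pointwise. For $t\notin J(x)$, it follows that $P_y(z_t\ne x_t)<e^2/15<1/2$. Thus
$$x_t=c_t\quad\text{for all }t\notin J(x).\tag{10}$$
In particular, if such an $x$ exists, then $|\Delta(y,c)|\le L+30L^2\le31L^2$.

**Step 4: Summation.** We divide the texts $x$ into four groups and show that each contributes at most $a$ to the probability in the lemma.

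1. Texts with $d(x,y)\le S$ have total mass at most $a$.
2. Texts with $d(x,y)>L$ contribute at most $e^{-(L-S)}\le a$, by (9).
3. Sparse texts in $\mathcal B_L(y)$ all lie within distance $2L$ of any one of them. Their total mass is therefore at most $a$.
4. The remaining texts are dense and have $d(x,y)=S+j\le L$ for some $j\ge1$.

Consider $x$ in the fourth group. If $(x,\pi)$ is good and $d_\pi(x,y)\le S$, then $|\Delta(x,y)\cap J(x)|\le S$. Let $\mathcal X_j$ be the set of texts in this group that are at distance $S+j$ from $y$ and satisfy this last inequality. The set $\mathcal X_j$ does not depend on $\pi$.

For $x\in\mathcal X_j$, at least $j$ positions of $\Delta(x,y)$ lie outside $J(x)$. At each of them, $x_t=c_t\ne y_t$ by (10). Changing $y$ to agree with $c$ at $j$ such positions gives a text at distance $S$ from $x$. These positions lie in $\Delta(y,c)$, so at most $(31L^2)^j$ texts arise in this way. Hence $P(\mathcal X_j)\le(31L^2)^ja$.

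By (9), the fourth group contributes at most $a\sum_{j\ge1}(31L^2q)^j\le a$. ∎

## D Proof of Lemma 5

**Continuous cuts.** Let $\Sigma=\{\ell\in\mathbb R_{\ge0}^s:\sum_i\ell_i=b+1\}$. For $\ell\in\Sigma$, put $c_0=0$ and $c_i=\ell_1+\dots+\ell_i$, and define
$$G_i(\ell)=\big\{j\in[b]:[j-\tfrac14,\,j+\tfrac14]\subset(c_{i-1},c_i)\big\}.$$
These are disjoint, possibly empty, intervals. They have four properties.

- (i) They omit at most $s-1=S$ buckets. Indeed, an omitted bucket has an interior cut in its segment, and each cut lies in at most one segment.
- (ii) If $\ell_i<1/2$, then $G_i(\ell)=\emptyset$.
- (iii) $G_i(\ell)\subseteq G_i(\ell')$ for all $\ell'$ sufficiently close to $\ell$.
- (iv) The tuple $(G_1(\ell),\dots,G_s(\ell))$ takes at most $(2b+1)^{s-1}$ values. It is determined by which of the $b$ segments or $b+1$ gaps contains each interior cut.

**Step 1: A balanced obstruction.** Fix an unsplittable $x$. We show that there is $\ell\in\Sigma$ with the following property.

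> $(*)$ For every $h\in\mathbb R^s$, some nonempty $I\subseteq[s]$ satisfies both $P(x_{G_I(\ell)})>\theta^{|I|}$ and $\sum_{i\in I}h_i\ge\frac{|I|}s\sum_{i=1}^sh_i$.

For nonempty $I$, let
$$F_I=\big\{\ell\in\Sigma:\ P(x_{G_I(\ell)})>\theta^{|I|},\ \text{ and }\ell_i\ge\tfrac12\text{ for all }i\notin I\big\}.$$
Each $F_I$ is closed. This follows from (iii), because removing buckets can only increase a marginal probability.

The sets $F_I$ cover $\Sigma$. At each $\ell$, some $I$ violates (4), since $x$ is unsplittable. Add to $I$ all $i$ with $\ell_i<1/2$. By (ii) this leaves $G_I(\ell)$ unchanged, and it does not increase $\theta^{|I|}$.

Fix $\varepsilon\in(0,1/2)$. Let $\omega_I(\ell)=(\varepsilon-\mathrm{dist}_\infty(\ell,F_I))_+$, with $\omega_I=0$ if $F_I$ is empty. Define the continuous probability vector
$$\psi(\ell)=\frac{\sum_I\omega_I(\ell)\,\mathbf 1_I/|I|}{\sum_I\omega_I(\ell)}.$$
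If $\ell_i=0$, then every $I$ with $\omega_I(\ell)>0$ contains $i$. In that case $\psi_i(\ell)=\max_j\psi_j(\ell)$.

Put $g_i(\ell)=(\psi_i(\ell)-1/s)_+$ and $|g|=\sum_ig_i$. By Brouwer's theorem, the map
$$\ell\ \mapsto\ \frac{b+1}{b+1+|g(\ell)|}\,\big(\ell+g(\ell)\big)$$
has a fixed point in $\Sigma$. At this point, $|g|\,\ell_i=(b+1)g_i$ for every $i$.

Suppose $|g|>0$. Every $i$ with $\ell_i>0$ then has $\psi_i>1/s$. So does every $i$ with $\ell_i=0$, since $\psi_i$ is maximal there. This contradicts $\sum_i\psi_i=1$. Hence $g=0$ and $\psi=(1/s,\dots,1/s)$.

Now let $\varepsilon\to0$. Pass to a subsequence along which the fixed points converge to some $\ell$ and the family $\mathcal I=\{I:\omega_I>0\}$ is constant. By closedness, $\ell\in F_I$ for all $I\in\mathcal I$. Moreover, $(1/s,\dots,1/s)$ is a convex combination of the vectors $\mathbf 1_I/|I|$ with $I\in\mathcal I$. Taking the inner product with $h$ proves $(*)$.

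**Step 2: Counting.** Assign to each unsplittable $x$ a point $\ell$ satisfying $(*)$. Fix one resulting tuple $(G_1,\dots,G_s)$. Let $\mathcal Y$ be the set of tuples $z=(x_{G_1},\dots,x_{G_s})$ arising from the texts assigned to it, and let $n=|\mathcal Y|$.

Let $Z$ be uniform on $\mathcal Y$, and define
$$h_i(z)=-\ln\Pr(Z_i=z_i\mid Z_1=z_1,\dots,Z_{i-1}=z_{i-1}).$$
Then $\sum_ih_i(z)=\ln n$ for every $z\in\mathcal Y$. For every $I$, every value $v$ of $Z_I$ and every $t$,
$$\Pr\Big(Z_I=v,\ \sum_{i\in I}h_i(Z)\ge t\Big)\le e^{-t}\sum_{z\in\mathcal Y:\,z_I=v}\ \prod_{i\notin I}e^{-h_i(z)}\le e^{-t}.\tag{11}$$
The last inequality follows by summing the conditional probabilities from the last coordinate to the first.

Call a value $v$ of $Z_I$ *heavy* if its marginal probability under $P$ exceeds $\theta^{|I|}$. For each $I$ there are at most $\theta^{-|I|}$ heavy values. By $(*)$ with $h=h(z)$, every $z\in\mathcal Y$ has a nonempty $I$ such that $z_I$ is heavy and $\sum_{i\in I}h_i(z)\ge\frac{|I|}s\ln n$.

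A union bound using (11) gives
$$1\le\sum_{I\ne\emptyset}\theta^{-|I|}n^{-|I|/s}=\Big(1+\frac1{\theta n^{1/s}}\Big)^s-1\le\exp\Big(\frac s{\theta n^{1/s}}\Big)-1.$$
Therefore $n\le\big(s/(\theta\ln2)\big)^s$.

By (i), each element of $\mathcal Y$ specifies a cylinder. By (iv), the total number of cylinders is at most
$$(2b+1)^{s-1}\Big(\frac{s}{\theta\ln2}\Big)^s\le\Big(\frac{5bs}\theta\Big)^s.\qquad∎$$

## E Proof of the Upper Bounds

### E.1 Proof of Proposition 6

The stated FPR bound equals $(b^2p)^{s-R}$, so we may assume $p<1$. Then $\theta<1$ as well.

**Distortion.** Given $\pi$, we have $\mathbb Ef_x=1$. The weights in the second stage of the sampler are therefore nonnegative. They sum to $\mathbb E[(1-f)_+\mid\pi]$, which is the probability of reaching that stage. Adding the two stages gives $\Pr(X=x\mid\pi)=P(x)$.

**Type-I error.** A replacement changes the contents of at most one member of a family of disjoint intervals. A flagged $y$ thus has $s-R$ disjoint marked intervals. There are at most $b^2$ intervals, and their marks are independent. Hence $\beta_0\le(b^2p)^{s-R}$.

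**Type-II error.** If the first stage outputs a splittable text, that text has $s$ disjoint marked intervals and is protected. We bound the two ways in which this can fail.

*The output is unsplittable.* Given $\pi$, call $x$ *light* if $P\{x':d_\pi(x,x')\le S\}\le4a/\eta$. Average Lemma 4 over $y\sim P$ and apply Markov's inequality. This shows that $X$ fails to be light with probability at most $2\eta$.

A cylinder containing a light text has mass at most $4a/\eta$. By Lemma 5, the light unsplittable texts have mass at most
$$\Big(\frac{5bs}\theta\Big)^s\cdot\frac{4a}\eta=\frac4\eta\Big(\frac\eta2\Big)^s\le\eta,$$
since $s\ge2$. So $X$ is unsplittable with probability at most $3\eta$.

*The second stage is reached.* Condition on $\pi$. For splittable $x$ and any $x'$,
$$\mathbb E[f_xf_{x'}]=p^{-|\mathcal S(x)\cap\mathcal S(x')|}\le\sum_{I\subseteq[s]}p^{-|I|}\,\mathbf 1\{x'_{G_I}=x_{G_I}\}.$$
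By (4), the average of this over $x'\sim P$ is at most $(1+\theta/p)^s\le e^{\eta^2}\le1+2\eta^2$. For unsplittable $x$, we have $\mathbb E[f_xf_{x'}]=1$.

Thus $\mathbb Ef=1$ and $\mathrm{Var}f\le2\eta^2$, which gives $\mathbb E(1-f)_+=\frac12\mathbb E|f-1|\le\eta$.

Altogether, $\beta_1\le4\eta=\delta$. ∎

### E.2 Proof of Lemma 7

The variables $E_v/\mu(v)$ are independent exponentials with rates $\mu(v)$. Hence $U\sim\mu$, and their minimum is an $\mathrm{Exp}(1)$ variable independent of $U$. It follows that $X\sim P$ and
$$\Pr(E_U>\lambda(U)\mid X)=e^{-\lambda(U)/\mu(U)}.$$
This proves the first bound.

For the second bound, condition on $X$ and all the $E_v$. The event $\chi_v=m$ then has probability $1/M$, unless $X\in\mathcal G$ and $v=U$. That exceptional case gives the first term. A union bound over $v\in\mathcal W$, with $\Pr(E_v\le\lambda(v))\le\lambda(v)$, gives the second. ∎

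### E.3 Proof of Proposition 8

**System II.** We apply Lemma 7 conditionally on $\pi$ and the hash values. In particular, $X\sim P$ is independent of them. The map $u$ does not increase Hamming distance, so $X$ is protected whenever $u(X)\in\mathcal L_m$.

Let $X'\sim P$ be independent of everything else. Two texts that differ in at least $s$ buckets have the same image with probability at most $\sigma^{-s}$. By Lemma 4,
$$\mathbb E\big[\mathbf 1\{X\in\mathcal G\}\,\mu(u(X))\big]=\Pr\big(X\in\mathcal G,\ u(X)=u(X')\big)\le4a+\sigma^{-s}=\eta\lambda_0.$$
Using $e^{-t}\le1/t$ in Lemma 7 gives $\beta_1\le2\eta$.

If $y$ is flagged, then $\mathcal L_m$ meets the ball $\mathcal W$ of radius $R$ around $u(y)$. This ball has at most $(b\sigma)^R$ elements.

Suppose $d_\pi(x,y)\ge s$, and fix $s$ buckets in which $x$ and $y$ differ. Then $u(x)\in\mathcal W$ requires hash collisions in at least $s-R$ of them. This has probability at most $(s/\sigma)^{s-R}$. Lemmas 4 and 7 therefore give
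$$\beta_0\le4a+\Big(\frac s\sigma\Big)^{s-R}+\frac{(4a+\sigma^{-s})(b\sigma)^R}{\eta M}.$$
Now use $a/M=\rho^s$, $b\sigma\le1/\rho$, $b^R\le M$ and $1/\sigma\le2b\rho$:
$$\beta_0\le4a+(2bs\rho)^{s-R}+\frac{4\rho^{s-R}+(2b\rho)^{s-R}}\eta\le4a+\Big(\frac{12bs\rho}\eta\Big)^{s-R}.$$

**System III.** Throughout the construction, $\nu\le(\Lambda/\delta)\tilde Q$, and each update adds more than $\eta$ to $|\nu|$. There are thus at most $\Lambda/(\delta\eta)$ updates. Each adds at most $a$ to any ball of radius $R$, so
$$\nu(\mathcal B_R(y))\le\frac{a\Lambda}{\delta\eta}.$$
Lemma 7 with $\mathcal W=\mathcal B_R(y)$ gives $\beta_0\le a+a\Lambda/(\delta\eta^2M)$, which is the stated bound.

By Lemma 7, inequality (5) and the stopping rule,
$$\beta_1\le|(P-\nu)_+|+e^{-1/\eta}\le2\eta.\qquad∎$$

### E.4 Upper bounds in Theorems 2 and 3

**Reduction to diffuse distributions.** Each system can also run *idle*. In this mode the text is drawn from any prescribed distribution and $m$ is uniform, independently of each other and of the key. The FPR bounds of Propositions 6 and 8 still hold. For System I the bound involves only the key. For Systems II and III, only the term $\lambda(\mathcal W)/M$ of Lemma 7 remains.

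Given $Q$, let $w$ attain the maximum in (2).

If $|w|\le\delta$, run idle with $X\sim Q$. Then $\beta_1\le1\le\beta_S^*(Q,\alpha)+\delta$.

Otherwise $P=w/|w|$ is diffuse and satisfies $P\le Q/\delta$. In the setting of Theorem 3, this implies $P\in\mathcal D$. Toss a coin independent of the key. With probability $|w|$, run the system on $P$. With the remaining probability, run idle with $X\sim(Q-w)/(1-|w|)$. Then $X\sim Q$, the FPR bound is preserved, and
$$\beta_1\le1-|w|+\delta=\beta_S^*(Q,\alpha)+\delta.$$

**Theorem 2.** Put $\rho_0=(\alpha/M)^{1/s}$. The claimed bound is $4a+(\kappa\rho_0)^{s-R}$. Recall that $b=O(L^4/\delta)$, $s\le L$ and $\rho\le\rho_0/\delta$. There are three cases.

- If $M<b^R$, use System I and ignore the message. Here $a^{1/s}=\rho_0(M/\delta)^{1/s}\le b\rho_0/\delta$. Proposition 6 gives
$$\beta_0\le(640\,b^4s^2\delta^{-4}\rho_0)^{s-R}\le(\kappa\rho_0)^{s-R}.$$
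- If $M\ge b^R$ and $b\rho\le1$, use System II. Proposition 8 gives $\beta_0\le4a+(\kappa\rho_0)^{s-R}$.
- If $M\ge b^R$ and $b\rho>1$, then $\kappa\rho_0\ge1$, and accepting everything suffices. ∎

**Theorem 3.** Use whichever of System III and the system of Theorem 2 has the smaller FPR bound. This choice does not depend on $Q$. It gives
$$\beta_0\le\frac{4\alpha}\delta+\kappa\min\Big\{\frac{\alpha\Lambda}M,\ \Big(\frac\alpha M\Big)^{1/(R+1)}\Big\}\le2\kappa\,\Phi.\qquad∎$$
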